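\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\sumin{\sum_{i=1}^n}
\def\sumjm{\sum_{j=1}^m}
\def\ge{\geqslant}
\def\le{\leqslant}
\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\CC{\mathbb{C}}
\def\eps{\varepsilon}
\def\fa{\mathfrak{a}}
\def\cA{\mathcal{A}}

\title[Sum form equations with finitely many products]{Sum form functional equations with finitely many products: the general solutions on closed and open domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve, with no regularity assumption, the functional equation
\[
\sumin\sumjm f_{ij}(p_iq_j)=\sum_{s=1}^N\ \sumin g_{is}(p_i)\sumjm h_{js}(q_j),
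\]
where $(p_1,\ldots,p_n)$ and $(q_1,\ldots,q_m)$ run through the complete probability distributions, $n\ge3$ and $m\ge3$ are fixed, $N$ is arbitrary, and the mappings are real or complex valued. Every $f_{ij}$ is the sum of a coefficient of a multiplicative matrix, a mapping of Shannon type, an additive mapping and a constant. Zero probabilities may be admitted or excluded, and the mappings may depend on several distributions. When zero probabilities are admitted, matrices of order at most $N^2/2+N+2$ suffice, and quadratic growth in $N$ cannot be avoided. For $N=1$ all solutions are listed in scalar form. This gives the general solutions of an equation whose measurable solutions were found by L.~Losonczi, and of which P.~Nath and D.K.~Singh solved a special case.
\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be $\RR$ or $\CC$, let $\ell\ge1$ be an integer, and put $I=[0,1]^\ell$, $I_0=(0,1)^\ell$. Points $x=(x^{(1)},\ldots,x^{(\ell)})$ of $\RR^\ell$ are added and multiplied coordinatewise, and a rational number is identified with the corresponding constant vector. Let
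\[
\Gamma_n=\Big\{P=(p_1,\ldots,p_n)\in I^n:\ \sumin p_i=1\Big\},\qquad \Gamma_n^0=\Gamma_n\cap I_0^n .
\]
For $\ell=1$ an element of $\Gamma_n$ is a complete probability distribution. In general it is a system of $\ell$ distributions, as required for measures of divergence. Throughout, $n\ge3$ and $m\ge3$ are fixed integers and the unknown mappings take values in $K$. An equation holds \emph{on the closed domain} if its mappings are defined on $I$ and it is valid for all $P\in\Gamma_n$, $Q\in\Gamma_m$. For the \emph{open domain}, replace $I,\Gamma_n,\Gamma_m$ by $I_0,\Gamma_n^0,\Gamma_m^0$.

We call $a:\RR^\ell\to K$ \emph{additive} if $a(x+y)=a(x)+a(y)$, and $L:I_0\to K$ \emph{logarithmic} if $L(xy)=L(x)+L(y)$. A mapping $M$ from $I$ or $I_0$ to the $d\times d$ matrices over $K$ is \emph{multiplicative of order $d$} if $M(xy)=M(x)M(y)$. On $I$ we also require $M(0)=0$ and $M(1)=\mathrm{Id}$.

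A mapping $\theta$ is \emph{of Shannon type} if
\begin{equation}\label{theta}
\theta(x)=\sum_{\alpha=1}^\ell D_\alpha(x^{(\alpha)},x^{(\alpha)})\ \text{ on } I,
\qquad\text{respectively}\qquad \theta(x)=D(x,x)\ \text{ on } I_0 .
\end{equation}
Here $D_\alpha:\RR\times(0,1]\to K$ and $D:\RR^\ell\times I_0\to K$ are additive in the first variable and logarithmic in the second, and $D_\alpha(\cdot,0):=0$. The basic example is $x\log x$. From $D(xy,xy)=D(xy,x)+D(xy,y)$, and the same identity for $D_\alpha$, one gets the Chaundy--McLeod equation
\begin{equation}\label{CM}
\sumin\sumjm\theta(p_iq_j)=\sumin\theta(p_i)+\sumjm\theta(q_j).
\end{equation}
Terms $D(x,x)$, with $D$ additive in its first variable, occur in the work of Losonczi and Maksa \cite{LM} on this equation.

Let $\lambda\neq0$, and for the moment let $\ell=1$, $K=\RR$. The entropies of degree $\alpha$ lead to the equation (see \cite{BN})
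\begin{equation}\label{BN}
\sumin\sumjm f(p_iq_j)=\sumin f(p_i)+\sumjm f(q_j)+\lambda\sumin f(p_i)\sumjm f(q_j),
\end{equation}
which was solved on the closed domain in \cite{LM}. Nath and Singh solved its version with three unknown mappings in \cite{NS06}. In \cite{NS15} they solved, again on the closed domain,
\begin{equation}\label{NS}
\sumin\sumjm h(p_iq_j)=\sumin h(p_i)+\sumjm k_j(q_j)+\lambda\sumin h(p_i)\sumjm k_j(q_j).
\end{equation}
Kannappan and Sahoo \cite{KS} had treated \eqref{NS} on the open domain. All of these are special cases of
\begin{equation}\label{lam}
\sumin\sumjm\tilde f_{ij}(p_iq_j)=\sumin\tilde g_i(p_i)+\sumjm\tilde h_j(q_j)+\lambda\sumin\tilde g_i(p_i)\sumjm\tilde h_j(q_j).
\end{equation}
Losonczi \cite{L85} found the measurable solutions of \eqref{lam}, and its general solutions are recorded in \cite{NS15} as apparently unknown.

For any $\ell$, the substitution
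\begin{equation}\label{sub}
f_{ij}(x)=x^{(1)}+\lambda\tilde f_{ij}(x),\quad g_i(x)=x^{(1)}+\lambda\tilde g_i(x),\quad h_j(x)=x^{(1)}+\lambda\tilde h_j(x)
\end{equation}
turns \eqref{lam} into the equivalent equation
\begin{equation}\label{one}
\sumin\sumjm f_{ij}(p_iq_j)=\sumin g_i(p_i)\sumjm h_j(q_j).
\end{equation}
This is the case $N=1$ of
\begin{equation}\label{gen}
\sumin\sumjm f_{ij}(p_iq_j)=\sum_{s=1}^N\ \sumin g_{is}(p_i)\sumjm h_{js}(q_j).
\end{equation}
Losonczi studied equations of this kind under measurability assumptions \cite{L85,L97}. Without regularity, the results known to us concern particular equations with few products and with many of the mappings equal or prescribed. See \cite{ESS} for the open domain and for several distributions, and \cite{SG} for a recent example.

Our aim is to solve \eqref{gen} for all $N$ and $\ell$, on both domains, with no condition on the mappings. Theorem~\ref{T1} does this in terms of multiplicative matrices, and Theorem~\ref{T2} shows that its bound for their order has the right growth in $N$. Theorems~\ref{T3} and~\ref{T4} list the solutions of \eqref{one}. Theorem~\ref{T5} lists those of \eqref{lam}, and thereby extends the main theorem of \cite{NS15} from $m+1$ to $nm+n+m$ unknown mappings. The cases $n=2$ and $m=2$ are not covered.

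We read the left hand side of \eqref{gen} as a bilinear form over a semigroup algebra. Passing from a form of finite rank to a matrix representation is the usual method for the Levi-Civita equation \cite{Sz}. The difficulty here is that the rank is known to be finite only on certain submodules, of infinite codimension. We overcome it with Cohen's coefficient fields \cite{Co}. The splitting of ring extensions was used for functional equations by Jessen, Karpf and Thorup \cite{JKT}.

\section{Some preliminary results}

A finite family $(\psi_s)$ of mappings is called \emph{null} if $\psi_s=A+c_s$, where $A$ is one additive mapping and the constants $c_s$ satisfy $A(1)+\sum_sc_s=0$. We write $\psi_s\simeq\psi'_s$ if $(\psi_s-\psi'_s)$ is null. Adding null families to $(f_{ij})_{i,j}$, to any $(g_{is})_i$ or to any $(h_{js})_j$ changes neither side of \eqref{gen}.

\begin{result}\label{R1}
If $\sumin\psi_i(p_i)=0$ on $\Gamma_n$, or on $\Gamma_n^0$, then $(\psi_i)$ is null on $I$, or on $I_0$, respectively.
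\end{result}

This is known (see \cite{L85,ESS}); we recall why it holds for every $\ell$. On the closed domain, putting $1-x-y$ in a third place gives $\psi_1(x)+\psi_i(y)=\psi_1(x+y)+\psi_i(0)$ for $i\ge2$ and $x,y,x+y\in I$. So the mappings $\psi_i-\psi_i(0)$ coincide and satisfy Cauchy's equation on $I$. The extension theorem for the unit triangle \cite{DL}, applied to each coordinate, extends them additively to $\RR^\ell$. On the open domain, $\psi_1(x)+\psi_i(y)$ depends only on $x+y$ when $x,y,x+y\in I_0$. By \cite{RB}, if $\psi(x)+\chi(y)=\varphi(x+y)$ on a nonempty open connected subset of $\RR^\ell\times\RR^\ell$, then $\psi$ and $\chi$ differ by constants from one additive mapping on the respective projections. In both cases $A(1)+\sum c_i=0$ follows by substitution.

\begin{result}[Schur \cite{Sc}]\label{R2}
A commutative algebra of $N\times N$ matrices over $K$ has dimension at most $N^2/4+1$.
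\end{result}

Put $T=I$ for the closed domain and $T=I_0\cup\{0,1\}$ for the open domain. Let $S$ be the commutative $\QQ$-algebra with basis $[x]$, $x\in T\setminus\{0\}$, and product $[x][y]=[xy]$, where $[0]=0$. Its unit is $1=[1]$. A mapping $f$ on $T$ with $f(0)=0$ is identified with the $\QQ$-linear mapping on $S$ that sends $[x]$ to $f(x)$. Define
\[
\eps:S\to\RR^\ell,\quad \eps([x])=x,\qquad J=\ker\eps .
\]
Then $\eps$ is a surjective ring homomorphism, and $f(J)=0$ exactly when $f$ is the restriction of an additive mapping. Unital ring homomorphisms from $S$ to a matrix algebra give multiplicative mappings.

Let $e_i$ be the unit vectors of $S^n$ (or $S^m$), and write $|u|=u_1+\cdots+u_n$ for $u\in S^n$. We identify a distribution $P$ with $([p_1],\ldots,[p_n])$ and put
\[
X_n=\{u\in S^n:\eps(|u|)\in\QQ\},\qquad Y_n=\{u\in S^n:|u|\in J\}.
\]
For the open domain, let $S_0$ be the ideal spanned by the $[x]$, $x\in I_0$. Let $\delta:S\to\QQ$ be the homomorphism with $\delta([x])=1$ for $x\ne0$. The ideal $\fa=S_0\cap\ker\delta$ is spanned by the $[x]-[y]$, $x,y\in I_0$, and has codimension $2$ in $S$. Put
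\begin{align*}
X_n^0&=\{u\in S^n:\ u_i\in S_0\text{ and }\delta(u_i)=\eps(|u|)\text{ for all }i\},\\
Y_n^0&=\{u\in Y_n:\ u_i\in\fa\text{ for all }i\}.
\end{align*}
Note that $Y_n\subset X_n$ and $Y_n^0\subset X_n^0$, and that $Y_n$, $Y_n^0$ are $S$-modules.

\begin{lemma}\label{L1}
Over $\QQ$, the set $\Gamma_n$ spans $X_n$ on the closed domain, and $\Gamma_n^0$ spans $X_n^0$ on the open domain. The differences of their elements span $Y_n$ and $Y_n^0$, respectively.
\end{lemma}

\begin{proof}
Clearly $\Gamma_n\subset X_n$ and $\Gamma_n^0\subset X_n^0$. Let $u\mapsto\sum\psi_i(u_i)$ be a linear functional $S^n\to\QQ$ that vanishes on the distributions. By Result~\ref{R1}, $\psi_i=A+c_i$ on $I$ or $I_0$, and on the closed domain $c_i=\psi_i(0)=0$. If $u$ lies in $X_n$, respectively $X_n^0$, and $t=\eps(|u|)\in\QQ$, the value at $u$ is therefore $t(A(1)+\sum c_i)=0$. This proves the first assertion. The second follows because $\eps(|u|)$ is the sum of the coefficients when $u$ is written as a combination of distributions.
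\end{proof}

\begin{lemma}\label{L2}
If $\psi_j:S\to K$ are $\QQ$-linear and $\sumjm\psi_j(v_j)=0$ for all $v\in Y_m$, then all $\psi_j$ are equal to one additive mapping.
\end{lemma}

\begin{proof}
Take $v=r(e_j-e_1)$ with $r\in S$, and then $v=we_1$ with $w\in J$.
\end{proof}

The next lemma is a case of Cohen's theorem. We include the proof because our rings need not be Noetherian.

\begin{lemma}\label{L3}
For each $t\ge1$ there is a unital ring homomorphism $\sigma:\RR^\ell\to S/J^t$ such that $\eps\circ\sigma$ is the identity.
\end{lemma}

\begin{proof}
Idempotents lift modulo a nilpotent ideal. Hence $S/J^t$ is a product of $\ell$ local $\QQ$-algebras, each with nilpotent maximal ideal and residue field $\RR$. In one such factor, with residue map again denoted by $\eps$, take a maximal subfield $F$ by Zorn's lemma. It suffices to show that $\eps(F)=\RR$.

Suppose $\eps(b)\notin\eps(F)$. If $\eps(b)$ is transcendental over $\eps(F)$, every nonzero polynomial in $b$ over $F$ is a unit, and $F(b)$ is a larger subfield. Otherwise let $\mu\in F[X]$ correspond to the minimal polynomial of $\eps(b)$. Then $\mu(b)$ is nilpotent and $\mu'(b)$ is a unit. The step $b\mapsto b-\mu(b)/\mu'(b)$ preserves $\eps(b)$ and replaces $\mu(b)$ by a multiple of its square. After finitely many steps $\mu(b)=0$, and $F[b]$ is a larger subfield. Both cases contradict maximality.
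\end{proof}

\begin{lemma}\label{L4}
A $\QQ$-linear mapping $f:S\to K$ vanishes on $J^2$ if and only if $f=a+\theta$ with $a$ additive and $\theta$ of Shannon type \textup{(}where $\theta(0)=\theta(1)=0$\textup{)}.
\end{lemma}

\begin{proof}
By \eqref{theta}, $\theta(xy)$ is the sum of a function additive in $x$ and a function additive in $y$. Hence $\theta(J^2)=0$, and of course $a(J^2)=0$.

Conversely, let $f(J^2)=0$. First let $T=I_0\cup\{0,1\}$, and take $\sigma$ from Lemma~\ref{L3} with $t=2$. Each $x\in T\setminus\{0\}$ is a unit of $\RR^\ell$, so in $S/J^2$ we can write uniquely
\[
[x]=\sigma(x)(1+\Lambda(x)),\qquad \Lambda(x)\in J/J^2 .
\]
Multiplying two such relations gives $\Lambda(xy)=\Lambda(x)+\Lambda(y)$. Now $f(x)=a(x)+D(x,x)$ with $a(x)=f(\sigma(x))$ and $D(x,y)=f(\sigma(x)\Lambda(y))$. This also covers $T=I$ when $\ell=1$.

Now let $T=I$ and $\ell\ge2$. Let $\iota_\alpha(y)$ have $y$ in coordinate $\alpha$ and zeros elsewhere. The element $1-\sum_\alpha[\iota_\alpha(1)]$ is an idempotent in $J$, so it lies in $J^2$. Multiplying it by $[x]$ shows that $f(x)=\sum_\alpha f(\iota_\alpha(x^{(\alpha)}))$. The linear extension of $\iota_\alpha$ preserves products and maps the ideal $J$ for $\ell=1$ into $J$. So the case $\ell=1$ applies to each $f\circ\iota_\alpha$.
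\end{proof}

We regard the unknown mappings as defined on $S$, in the following way. On the open domain we give them the value $0$ at $0$ and $1$. On the closed domain we subtract from each family $(\psi_s)$ the null family $\psi_s(0)-x^{(1)}\sum_t\psi_t(0)$, after which its members vanish at $0$. The \emph{form} of a family $(f_{ij})$ is
\[
\Phi(u,v)=\sumin\sumjm f_{ij}(u_iv_j),\qquad u\in S^n,\ v\in S^m .
\]
It is $\QQ$-bilinear, $\Phi(P,Q)$ is the left hand side of \eqref{gen}, and
\begin{equation}\label{bal}
\Phi(ru,v)=\Phi(u,rv)\qquad(r\in S).
\end{equation}
The \emph{rank} of a $K$-valued function of two variables is the least number of products $G(u)H(v)$ of which it is the sum. It equals the dimension of the $K$-span of the rows, and also of the columns. For a $\QQ$-bilinear function it does not change when a spanning set is replaced by its $\QQ$-span.

\section{The functional equation \eqref{gen}}

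Our main result is the following. We write $g_i$ and $h_j$ for the column vectors $(g_{is})_{s}$ and $(h_{js})_{s}$.

\begin{theorem}\label{T1}
Let $n\ge3$, $m\ge3$, and let \eqref{gen} hold on the closed or on the open domain. Then
\begin{equation}\label{sol}
f_{ij}(x)=\xi_i^\top M(x)\,\eta_j+\theta(x)+a_i(x)+b_j(x)+c_{ij},
\end{equation}
where $M$ is multiplicative of some order $d\ge0$, $\xi_i,\eta_j\in K^d$, $\theta$ is of Shannon type, $a_i,b_j$ are additive and $c_{ij}\in K$. On the closed domain one can take
\begin{equation}\label{bound}
d\le N^2/2+N+2 .
\end{equation}
On the open domain the same holds with $N+2n+2m$ in place of $N$.

Put $c=\sum_{i,j}c_{ij}$ and define mappings with values in $K^{d+2}$ by
\[
U_i=\begin{pmatrix}M^\top\xi_i\\ 1/n\\ \theta+a_i+c/n\end{pmatrix},\qquad
V_j=\begin{pmatrix}M\eta_j\\ \theta+b_j\\ 1/m\end{pmatrix}.
\]
Let $\mathcal U$ and $\mathcal V$ be the $K$-spans of the vectors $\sum_iU_i(p_i)$ and $\sum_jV_j(q_j)$. Suppose that the $N$ functions $\sum_ig_{is}(p_i)$ are linearly independent, and likewise the $N$ functions $\sum_jh_{js}(q_j)$; this can always be arranged by collecting terms and lowering $N$. Then, in each coordinate,
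\begin{equation}\label{gh}
g_i\simeq C_1U_i,\qquad h_j\simeq C_2V_j,
\end{equation}
where $C_1,C_2$ are constant $N\times(d+2)$ matrices such that
\begin{equation}\label{cond}
u^\top(C_1^\top C_2-\mathrm{Id})\,v=0\qquad(u\in\mathcal U,\ v\in\mathcal V).
\end{equation}
Conversely, all mappings given by \eqref{sol}, \eqref{gh} and \eqref{cond} satisfy \eqref{gen}. In particular, every family \eqref{sol} occurs in a solution with $N=d+2$.
\end{theorem}

\begin{proof}
On the closed domain, Lemma~\ref{L1} shows that $\Phi$ has rank at most $N$ on $Y_n\times Y_m$. On the open domain it has rank at most $N$ on $Y_n^0\times Y_m^0$. These subspaces have $\QQ$-codimensions at most $2n$ and $2m$ in $Y_n$ and $Y_m$, so the rank on $Y_n\times Y_m$ is at most $N+2n+2m$. It is therefore enough to prove \eqref{sol} and \eqref{bound}, for either choice of $T$, assuming only that $\Phi$ has rank at most $N$ on $Y_n\times Y_m$. This takes four steps.

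\medskip
Step 1. \emph{A change of coordinates.}
For $i,j\ge2$ put
\[
\varphi_{11}=f_{11},\quad\varphi_{i1}=f_{i1}-f_{11},\quad\varphi_{1j}=f_{1j}-f_{11},\quad
\varphi_{ij}=f_{ij}-f_{i1}-f_{1j}+f_{11},
\]
and let $\Psi$ be the form of $(\varphi_{ij})$. With $\hat u=(|u|,u_2,\ldots,u_n)$ we have $\Phi(u,v)=\Psi(\hat u,\hat v)$. Put $\kappa_1=1$, $\kappa_i=0$ for $i\ge2$, and $J^0=S$. The map $u\mapsto\hat u$ carries $Y_n$ onto
\[
Z_n=J^{\kappa_1}\times\cdots\times J^{\kappa_n}.
\]
So $\Psi$ has rank at most $N$ on $Z_n\times Z_m$. We shall find $\psi_{ij}:S\to K$ which agree with $\varphi_{ij}$ on $J^{\kappa_i+\kappa_j}$ and whose form has rank at most $N^2/2+N+2$ on the whole of $S^n\times S^m$.

\medskip
Step 2. \emph{Splitting off the part on which $J$ is not nilpotent.}
Let $E$ be the $K$-span of the functions $\Psi(u,\cdot)$ on $Z_m$, where $u\in Z_n$. Then $\dim E\le N$. By \eqref{bal}, the formula $(\rho(r)\chi)(v)=\chi(rv)$ defines a ring homomorphism $\rho:S\to\operatorname{End}_KE$. Put $S_K=K\otimes_\QQ S$ and $J_K=K\otimes_\QQ J$, and extend $\rho$, $\varphi_{ij}$, $\Psi$ and the elements of $E$ by $K$-linearity. By Result~\ref{R2}, the algebra $\cA=\rho(S_K)$ satisfies
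\begin{equation}\label{dimA}
\dim\cA\le N^2/4+1 .
\end{equation}
The powers of the ideal $\rho(J_K)$ of $\cA$ stabilize. The stable power equals its own square, so it is generated by an idempotent $\omega$. Thus $\rho(J_K)^t=\omega\cA$ for some $t\ge1$. Choose $z\in J_K$ with $\rho(z)=\omega$, put
\[
\varphi'_{ij}(r)=\varphi_{ij}(z^3r),\qquad\varphi''_{ij}=\varphi_{ij}-\varphi'_{ij},
\]
and let $\Psi'$, $\Psi''$ be the corresponding forms.

For arbitrary $u\in S^n$, $v\in S^m$ we have $zu\in K\otimes Z_n$ and $zv\in K\otimes Z_m$. Moreover
\[
\Psi'(u,v)=\Psi(zu,z^2v)=\big(\omega\Psi(zu,\cdot)\big)(zv).
\]
Hence $\Psi'$ has rank at most $\dim\omega E$ on $S^n\times S^m$.

Put $\rho''(r)=(1-\omega)\rho(r)$. For $u\in Z_n$, $v\in Z_m$ and $r\in S$,
\begin{equation}\label{nil}
\Psi''(u,rv)=\big(\rho''(r)\Psi(u,\cdot)\big)(v).
\end{equation}
Taking $r=1$ shows that $\Psi''$ has rank at most $\dim(1-\omega)E$ on $Z_n\times Z_m$. Next take $u$ and $v$ in \eqref{nil} with one nonzero entry each, and add finitely many such identities. For each $w\in J^{\kappa_i+\kappa_j}$ we obtain a $K$-linear functional $\mu_{ij,w}$ on $\cA$ with
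\begin{equation}\label{fun}
\varphi''_{ij}(rw)=\mu_{ij,w}(\rho''(r))\qquad(r\in S).
\end{equation}
Since $\rho''(J^t)=0$, it follows that $\varphi''_{ij}(J^{t+2})=0$. So $\rho''$ and all $\varphi''_{ij}$ are defined on $B=S/J^{t+2}$.

\medskip
Step 3. \emph{Modifying the nilpotent part.}
Take $\sigma:\RR^\ell\to B$ from Lemma~\ref{L3}. It makes $B$ a module over $\RR^\ell$, a finite product of fields. So for $\kappa=0,1,2$ there is a projection $\pi_\kappa$ of $B$ onto $J^\kappa B$ that commutes with multiplication by every $\sigma(x)$. Put
\[
\psi''_{ij}=\varphi''_{ij}\circ\pi_{\kappa_i+\kappa_j},
\]
and let $\Theta$ be the form of this family. For $u\in B^n$, $v\in B^m$ write
\[
u=\sigma(x)e_1+u',\qquad v=\sigma(y)e_1+v',\qquad x=\eps(u_1),\quad y=\eps(v_1).
\]
Then $u'$ and $v'$ lie in the images of $Z_n$ and $Z_m$. Expanding $\Theta(u,v)$ as the sum of $\Theta(u',v')$, $\Theta(\sigma(x)e_1,v)$ and $\Theta(u',\sigma(y)e_1)$ gives
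\[
\Theta(u,v)=\Psi''(u',v')+\sumjm\varphi''_{1j}\big(\sigma(x)\,\pi_{1+\kappa_j}(v_j)\big)
+\sumin\varphi''_{i1}\big(\sigma(y)\,\pi_{\kappa_i+1}(u'_i)\big).
\]
The first term has rank at most $\dim(1-\omega)E$. By \eqref{fun}, for fixed $v$ the second term is a $K$-linear function of $\rho''(\sigma(x))\in\cA$, so its rank is at most $\dim\cA$. The same bound holds for the third term, on fixing $u$.

Now put $\psi_{ij}=\varphi'_{ij}+\psi''_{ij}$ on $S$. It agrees with $\varphi_{ij}$ on $J^{\kappa_i+\kappa_j}$. By \eqref{dimA}, the rank $d$ of its form $\Omega$ on $S^n\times S^m$ satisfies
\[
d\le\dim\omega E+\dim(1-\omega)E+2\dim\cA\le N+N^2/2+2 .
\]

\medskip
Step 4. \emph{The matrix $M$.}
The functions $\Omega(\cdot,v)$, $v\in S^m$, span a $d$-dimensional space over $K$. By \eqref{bal}, $S$ acts on it by $(M(r)\chi)(u)=\chi(ru)$. Choose a basis. Let $\eta_j$ represent the vector $\Omega(\cdot,e_j)$, and let $\xi_i^\top$ represent evaluation at $e_i$. Then $M$ is multiplicative and
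\[
\psi_{ij}(r)=\Omega(re_i,e_j)=\xi_i^\top M(r)\,\eta_j .
\]
The difference $\varphi_{ij}-\psi_{ij}$ vanishes on $J^{\kappa_i+\kappa_j}$. It is therefore zero if $i,j\ge2$, and additive if exactly one index is $1$. If $i=j=1$, it has the form $a+\theta$ by Lemma~\ref{L4}. Return to the $f_{ij}$, replace $\xi_i$ by $\xi_1+\xi_i$ and $\eta_j$ by $\eta_1+\eta_j$ for $i,j\ge2$, and restore the null family removed in Section~2. This gives \eqref{sol} and \eqref{bound}.

\medskip
It remains to find $g_i$ and $h_j$. For any family \eqref{sol}, equation \eqref{CM} yields
\begin{equation}\label{UV}
\sumin\sumjm f_{ij}(p_iq_j)=\Big(\sumin U_i(p_i)\Big)^{\!\top}\sumjm V_j(q_j).
\end{equation}
By the assumed independence, there are $N$ distributions $Q$ for which the vectors $\sum_jh_j(q_j)$ form a basis of $K^N$. Insert them in \eqref{gen} and \eqref{UV} and solve the resulting linear system. This gives $\sum_ig_i(p_i)=C_1\sum_iU_i(p_i)$ with a constant matrix $C_1$. Similarly $\sum_jh_j(q_j)=C_2\sum_jV_j(q_j)$, and \eqref{gh} follows from Result~\ref{R1}. Finally, for mappings of the forms \eqref{sol} and \eqref{gh}, identity \eqref{UV} shows that \eqref{gen} is equivalent to \eqref{cond}.
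\end{proof}

\begin{remark}
On $I_0$ the entries of $M$ are exponential polynomials, by a classical argument. Over $\CC$ the commuting matrices $M(x)$ split into blocks with a single eigenvalue $\mu(x)$, and $\mu$ is multiplicative. Either $\mu=0$ on $I_0$ or $\mu$ has no zero there. In the first case the block vanishes, since $M(x)=M(x^{1/d})^d$. In the second it equals $\mu(x)\exp\Lambda(x)$, where $\Lambda$ is logarithmic with nilpotent values. So on $I_0$ the first term of \eqref{sol} is a finite sum of products of a complex multiplicative function and a polynomial in logarithmic functions.
\end{remark}

For the Levi-Civita equation with $N$ products, matrices of order $N$ suffice. For \eqref{gen} no linear bound is possible.

\begin{theorem}\label{T2}
Let $\ell=1$, $n\ge3$, $m\ge3$, and let $N\ge4$ be even. Then \eqref{gen} has a real solution on the closed domain, with all $f_{ij}$ equal, for which every representation \eqref{sol} has $d\ge N(N-2)/8$.
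\end{theorem}

\begin{proof}
Write $N=2k+2$, and let $\alpha,\beta$ run from $1$ to $k$. Take distinct primes $\nu_\alpha$. Their logarithms are linearly independent over $\QQ$, so there are real logarithmic functions $L_\alpha$ on $(0,1]$ with $L_\alpha(1/\nu_\alpha)=1$ and $L_\alpha(1/\nu_\beta)=0$ for $\beta\ne\alpha$. Since $\RR$ has infinite transcendence degree over $\QQ$, there are linearly independent derivations $\partial_{\alpha\beta}:\RR\to\RR$, $\alpha\le\beta$. Put $\partial_{\beta\alpha}=\partial_{\alpha\beta}$ and define, with the value $0$ at $x=0$,
\[
\tau_\alpha(x)=xL_\alpha(x),\qquad\zeta_{\alpha\beta}(x)=xL_\alpha(x)L_\beta(x),\qquad
f_{ij}=f=\sum_{\alpha,\beta}\partial_{\alpha\beta}\circ\zeta_{\alpha\beta}.
\]
For $r,r'\in S$ we have
\begin{equation}\label{zeta}
\zeta_{\alpha\beta}(rr')=\zeta_{\alpha\beta}(r)\eps(r')+\eps(r)\zeta_{\alpha\beta}(r')
+\tau_\alpha(r)\tau_\beta(r')+\tau_\beta(r)\tau_\alpha(r').
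\end{equation}
With $r=|P|$ and $r'=|Q|$, the Leibniz rule gives
\[
f(rr')=f(r)+f(r')+2\sum_\alpha\tau_\alpha(r)\sum_\beta\partial_{\alpha\beta}(\tau_\beta(r'))
+2\sum_\beta\Big(\sum_\alpha\partial_{\alpha\beta}(\tau_\alpha(r))\Big)\tau_\beta(r').
\]
Since $1=\sum p_i=\sum q_j$, this is an equation \eqref{gen} with $2k+2$ products.

Let $w_\alpha=\nu_\alpha[1/\nu_\alpha]-1\in J$. Then $\tau_\beta([x]w_\alpha)$ equals $x$ for $\beta=\alpha$ and $0$ otherwise. So \eqref{zeta} gives $f([x]w_\alpha w_\beta)=2\partial_{\alpha\beta}(x)$. In any representation \eqref{sol} we have $c_{11}=f(0)=0$, and $\theta+a_1+b_1$ vanishes on $J^2$. Therefore
\[
2\partial_{\alpha\beta}(x)=\xi_1^\top M(x)\,M(w_\alpha w_\beta)\,\eta_1\qquad(x\in I).
\]
Thus the span of the $d$ entries of $\xi_1^\top M$ contains $k(k+1)/2=N(N-2)/8$ linearly independent functions.
\end{proof}

\section{The functional equation \eqref{one}}

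For one product the solutions can be listed without matrices. The \emph{mirror image} of a solution type is obtained by exchanging the roles of $i,n,g_i$ and $j,m,h_j$.

\begin{theorem}\label{T3}
Let $n\ge3$, $m\ge3$. Mappings $f_{ij},g_i,h_j:I\to K$ satisfy \eqref{one} on the closed domain if and only if they are of one of the types
\begin{alignat}{3}
f_{ij}&\simeq0,&\qquad g_i&\ \text{arbitrary},&\qquad h_j&\simeq0;\label{c1}\\
f_{ij}&\simeq mc\,a_i,& g_i&\simeq a_i,& h_j&\simeq c;\label{c2}\\
f_{ij}&\simeq\gamma_i\eta_jM,& g_i&\simeq\gamma_iM,& h_j&\simeq\eta_jM,\label{c3}
\end{alignat}
or of the mirror image of \eqref{c1} or \eqref{c2}. Here the $a_i$ are additive, $M:I\to K$ is multiplicative, and $c,\gamma_i,\eta_j\in K$.
\end{theorem}

\begin{proof}
Substitution shows that these are solutions. Conversely, put $G(u)=\sum g_i(u_i)$ and $H(v)=\sum h_j(v_j)$. By Lemma~\ref{L1},
\begin{equation}\label{GH}
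\Phi(u,v)=G(u)H(v)
\end{equation}
on $X_n\times X_m$. Up to mirror images there are two cases.

\medskip
Case 1. \emph{$H$ has a constant value $mc$ on $\Gamma_m$.}

Then $h_j\simeq c$ by Result~\ref{R1}, and $H(Y_m)=0$. So $\Phi(e_i,v)=0$ for $v\in Y_m$, and Lemma~\ref{L2} gives $f_{ij}=A_i$ with $A_i$ additive. Equation \eqref{one} becomes $\sum A_i(p_i)=mc\,G(P)$. By Result~\ref{R1} we obtain \eqref{c1} if $c=0$, and \eqref{c2} with $a_i=A_i/(mc)$ if $c\ne0$.

\medskip
Case 2. \emph{Neither $G$ nor $H$ is constant on the distributions.}

Choose $u^*\in Y_n$ and $v^*\in Y_m$ with $G(u^*)\ne0$ and $H(v^*)\neq0$. By \eqref{bal} and \eqref{GH},
\[
G(ru)H(v)=G(u)H(rv)\qquad(r\in S,\ u\in Y_n,\ v\in Y_m).
\]
Put $M(r)=G(ru^*)/G(u^*)$. Taking first $u=u^*$ and then $v=v^*$, we get
\begin{equation}\label{eig}
H(rv)=M(r)H(v),\qquad G(ru)=M(r)G(u)
\end{equation}
for all such $r,u,v$. It follows that $M:S\to K$ is a unital ring homomorphism. For $u\in X_n$,
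\[
G(u)H(v^*)=\Phi(u,v^*)=\sumin\Phi(e_i,u_iv^*)=\sumin G(e_i)M(u_i)H(v^*).
\]
Hence $g_i\simeq\gamma_iM$ with $\gamma_i=G(e_i)$, and in the same way $h_j\simeq\eta_jM$. The family $f_{ij}-\gamma_i\eta_jM$ satisfies \eqref{one} with right hand side zero, so it is null by Case~1.
\end{proof}

On the open domain, logarithmic mappings give further solutions.

\begin{theorem}\label{T4}
Let $n\ge3$, $m\ge3$. Mappings $f_{ij},g_i,h_j:I_0\to K$ satisfy \eqref{one} on the open domain if and only if $f_{ij}\simeq f^0_{ij}+L_{ij}$, where the $L_{ij}$ are logarithmic with $\sum_iL_{ij}=0$ for all $j$ and $\sum_jL_{ij}=0$ for all $i$, and where one of
\begin{alignat}{3}
f^0_{ij}&=0,&\quad g_i&\ \text{arbitrary},&\quad h_j&\simeq0;\label{o1}\\
f^0_{ij}&=c\,(ma_i+L_i),& g_i&\simeq a_i+L_i,& h_j&\simeq c;\label{o2}\\
f^0_{ij}&=\gamma_i\eta_jM,& g_i&\simeq\gamma_iM,& h_j&\simeq\eta_jM;\label{o3}\\
f^0_{ij}&=\tfrac12\gamma_i\eta_jL^2+(c\gamma_i+b\eta_j)L+bc,&\quad g_i&\simeq\gamma_iL+b,&\quad h_j&\simeq\eta_jL+c,\label{o4}
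\end{alignat}
or the mirror image of \eqref{o1} or \eqref{o2}, holds. Here the $a_i$ are additive, $M:I_0\to K$ is multiplicative, $L$ and $L_i$ are logarithmic with $\sum L_i=0$, and $b,c,\gamma_i,\eta_j\in K$. In \eqref{o4} it is required that $\sum\gamma_i=\sum\eta_j=0$.
\end{theorem}

\begin{proof}
Sufficiency is again checked by substitution. For necessity we use three observations.

(a) A logarithmic mapping $L=A+c$ on $I_0$, with $A$ additive, is zero. Indeed, $L(x/2)-L(x)=L(1/2)$ makes $A$ constant on $I_0$. So $A=0$, and then $c=0$.

(b) If $\psi:S\to K$ is $\QQ$-linear and $\psi(\fa^2)=0$, then $\psi$ is a logarithmic mapping plus a constant on $I_0$. To see this, take $x,y,y'\in I_0$, and $s\in I_0$ so near $1$ that $y/s,y'/s\in I_0$. Then
\[
([x]-1)([y]-[y'])=([xs]-[s])([y/s]-[y'/s])\in\fa^2 .
\]
So $L(x)=\psi(xy)-\psi(y)$ does not depend on $y$. It follows that $L$ is logarithmic and, by the symmetry of $\psi(xy)$, that $\psi-L$ is constant. Conversely, logarithmic mappings vanish on $\fa^2$.

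(c) The element $4[1/2]-4[1/4]$ of $\fa$ has image $1$ under $\eps$. Hence $\fa+J=S$, and so $\fa^2+J^2=S$. Fix
\begin{equation}\label{z}
z\in\fa^2\quad\text{with}\quad1-z\in J^2 ,
\end{equation}
and fix $P^0\in\Gamma_n^0$. Then the vectors $e_i^*=ze_i+(1-z)P^0$ lie in $X_n^0$.

By Lemma~\ref{L1}, \eqref{GH} now holds on $X_n^0\times X_m^0$.

\medskip
Case 1. \emph{$H$ has a constant value $mc$ on $\Gamma_m^0$.}

Then $h_j\simeq c$, and $\Phi=0$ on $X_n^0\times Y_m^0$. Taking $u=we_i$, $v=w'e_j$ with $w,w'\in\fa J$, we get $f_{ij}(\fa^2J^2)=0$. For $v\in Y_m$ we have $zv\in Y_m^0$, and the entries of $e_i-e_i^*$ lie in $J^2$. Hence
\[
\Phi(e_i,zv)=\Phi(e_i^*,zv)=0 .
\]
By Lemma~\ref{L2}, $r\mapsto f_{ij}(zr)$ is an additive mapping independent of $j$. Observation (b) applies to $r\mapsto f_{ij}((1-z)r)$. After the constants have been removed by a null family, we have $f_{ij}\simeq A_i+\Lambda_{ij}$ with $A_i$ additive and $\Lambda_{ij}$ logarithmic. Equation \eqref{one} becomes
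\[
\sumin\Big(A_i+\sumjm\Lambda_{ij}\Big)(p_i)+\sumjm\Big(\sumin\Lambda_{ij}\Big)(q_j)=mc\,G(P).
\]
By Result~\ref{R1} and (a), $\sum_i\Lambda_{ij}=0$ for each $j$. Put $\Lambda_i=\frac1m\sum_j\Lambda_{ij}$ and $L_{ij}=\Lambda_{ij}-\Lambda_i$. Then $\sum\Lambda_i=0$, the row and column sums of $(L_{ij})$ vanish, and
\[
\sumin(A_i+m\Lambda_i)(p_i)=mc\,G(P).
\]
If $c\neq0$, Result~\ref{R1} gives \eqref{o2} with $a_i=A_i/(mc)$ and $L_i=\Lambda_i/c$. If $c=0$, Result~\ref{R1} and (a) show that $\Lambda_i=0$ and that the $A_i$ coincide and vanish at $1$. This is \eqref{o1}.

\medskip
Case 2. \emph{Neither $G$ nor $H$ is constant on the distributions.}

Choose $v^*\in Y_m^0$ with $H(v^*)\ne0$. As in Theorem~\ref{T3}, there is a unital ring homomorphism $M:S\to K$ such that \eqref{eig} holds for $u\in Y_n^0$, $v\in Y_m^0$. It suffices to show that $g_i$ and $h_j$ are as in \eqref{o3} or \eqref{o4}. Indeed, $f_{ij}-f^0_{ij}$ then satisfies \eqref{one} with right hand side zero, and Case~1 applies to it.

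\medskip
Subcase 2.1. \emph{$M(w)\neq0$ for some $w\in\fa$.}

We may assume $M(z)\ne0$; otherwise replace $z$ by $z+(1-z)w^2$, which also satisfies \eqref{z}. For $u\in X_n^0$ we have $\sum u_ie_i^*=zu+(1-z)|u|P^0$. By \eqref{bal},
\[
\sumin\Phi(e_i^*,u_iv^*)=\Phi(u,zv^*)+\Phi\big(P^0,(1-z)|u|v^*\big).
\]
Apply \eqref{GH} and \eqref{eig}, and divide by $H(v^*)$:
\[
\sumin G(e_i^*)M(u_i)=M(z)G(u)+G(P^0)M(1-z)\sumin M(u_i).
\]
Thus $G(P)=\sum\gamma_iM(p_i)$ with constants $\gamma_i$, and $g_i\simeq\gamma_iM$. By symmetry $h_j\simeq\eta_jM$.

\medskip
Subcase 2.2. \emph{$M(\fa)=0$.}

Since $\fa Y_n\subset Y_n^0$, \eqref{eig} gives $G(\fa^2Y_n)=0$. By Lemma~\ref{L2}, $r\mapsto g_i(zr)$ is an additive mapping independent of $i$. Also $g_i(\fa^2J)=0$, so (b) applies to $r\mapsto g_i((1-z)r)$. Therefore $g_i\simeq\Lambda_i+b$, and likewise $h_j\simeq\Lambda'_j+c$, with $\Lambda_i,\Lambda'_j$ logarithmic and $b,c$ constant. As $G$ and $H$ are not constant, some $\Lambda_i$ and some $\Lambda'_j$ are nonzero.

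For $x\in I_0$ put $w_x=(1-z)([x^2]-[x])\in\fa J$. Every logarithmic $\Lambda$ vanishes on $\fa^2$, so $\Lambda(w_x)=\Lambda(w_x[p])=\Lambda(x)$ for $p\in I_0$. Hence
\[
f_{ij}(w_xw_y)=\Phi(w_xe_i,w_ye_j)=\Lambda_i(x)\Lambda'_j(y).
\]
The left hand side is symmetric in $x$ and $y$. It follows that $\Lambda_i=\gamma_iL$ and $\Lambda'_j=\eta_jL$ for a single logarithmic $L\ne0$. Finally, $w_xP^0\in Y_n^0$, and
\[
L(x)\Big(\sumin\gamma_i\Big)H(v^*)=\Phi(w_xP^0,v^*)=\Phi(P^0,w_xv^*)=G(P^0)M(w_x)H(v^*)=0 .
\]
So $\sum\gamma_i=0$, and by symmetry $\sum\eta_j=0$. This is \eqref{o4}.
\end{proof}

\begin{remark}
Theorems~\ref{T3} and~\ref{T4} fail for $n=2$. With $\ell=1$, the identity $p^2-(1-p)^2=p-(1-p)$ shows that
\[
f_{1j}(x)=-f_{2j}(x)=h_j(x)=x^2+x,\qquad g_1(x)=-g_2(x)=x
\]
is a solution of \eqref{one}. It is of none of the listed types.
\end{remark}

\section{The functional equation \eqref{lam}}

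We can now answer the question left open in \cite{NS15}.

\begin{theorem}\label{T5}
Let $n\ge3$, $m\ge3$ and $\lambda\in K$, $\lambda\neq0$. Mappings $\tilde f_{ij},\tilde g_i,\tilde h_j:I\to K$ satisfy \eqref{lam} on the closed domain if and only if they are of one of the types
\begin{alignat}{3}
\tilde f_{ij}&\simeq-\frac{x^{(1)}}{\lambda},&\quad\tilde g_i&\ \text{arbitrary},&\quad\tilde h_j&\simeq-\frac{x^{(1)}}{\lambda};\label{l1}\\
\tilde f_{ij}&\simeq\frac{mc\,a_i(x)-x^{(1)}}{\lambda},&\tilde g_i&\simeq\frac{a_i(x)-x^{(1)}}{\lambda},&\tilde h_j&\simeq\frac{c-x^{(1)}}{\lambda};\label{l2}\\
\tilde f_{ij}&\simeq\frac{\gamma_i\eta_jM(x)-x^{(1)}}{\lambda},&\quad\tilde g_i&\simeq\frac{\gamma_iM(x)-x^{(1)}}{\lambda},&\quad\tilde h_j&\simeq\frac{\eta_jM(x)-x^{(1)}}{\lambda},\label{l3}
\end{alignat}
or of the mirror image of \eqref{l1} or \eqref{l2}. Here the $a_i$ are additive, $M:I\to K$ is multiplicative, and $c,\gamma_i,\eta_j\in K$. On the open domain, the solutions are exactly the mappings obtained from those of Theorem~\ref{T4} by subtracting $x^{(1)}$ and dividing by $\lambda$.
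\end{theorem}

\begin{proof}
Multiply \eqref{lam} by $\lambda$ and add $1$ to both sides. Since $\sum p_i^{(1)}=\sum q_j^{(1)}=1$, the result is \eqref{one} for the mappings \eqref{sub}. This step is reversible, and a constant multiple of a null family is null. The assertions now follow from Theorems~\ref{T3} and~\ref{T4}.
\end{proof}

\begin{remark}
Equation \eqref{NS} is the case $\ell=1$, $K=\RR$, $\tilde f_{ij}=\tilde g_i=h$, $\tilde h_j=k_j$. Suppose that $h$ is not an additive mapping plus a constant. Then only \eqref{l3} can occur, with $M$ not additive, and comparing the formulas gives $\gamma_i=\gamma\neq0$ and $\eta_j=1$. Moreover $\lambda h(x)+x-\gamma M(x)=A(x)+c$, where $A$ is additive and $A(1)+nc=A(1)+nmc=0$. Hence $c=A(1)=0$, and we recover the solution (5.4) of \cite{NS15}.
\end{remark}

\end{document}
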